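# How Many Clusters Does Long Memory Create? The Limit of BIC in Univariate Gaussian and Exponential Power Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Model based clustering is often applied to correlated data as though they were independent, and the Bayesian Information Criterion (BIC) then reports too many clusters. We determine how many. The data consist of $m_0$ univariate Gaussian clusters of equal variance, with long memory of exponent $\alpha\in(0,1)$, where $1/\alpha$ is not an integer. Mixtures are fitted over a compact parameter set, with a fixed and sufficiently large bound on their order. Put $d=\lfloor1/\alpha\rfloor$. For Gaussian mixtures with a common variance, the selected order converges in probability to $m_0(d+1)/2$ if $d$ is odd and to $m_0(d+2)/2-1$ if $d$ is even. Exponential power mixtures with a common scale and a free shape for every component have exactly the same limit. For Gaussian mixtures with unequal variances, BIC asymptotically selects the least number of components that reproduces the first $d$ sample moments of every cluster, and this number can remain random. When both scales and shapes are free, BIC is consistent for $\alpha>1/3$, inconsistent for $\alpha<1/3$, and selects an order between $m_0d/4$ and $m_0d$.

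**Key words:** Bayesian Information Criterion, exponential power mixtures, Gaussian quadrature, Hermite expansion, long memory, model based clustering.

**Short title:** Clusters created by long memory

## 1 Introduction

Model based clustering fits mixtures of increasing order and reports the order preferred by BIC (Fraley and Raftery, 2002). The likelihood is computed as though

1. the observations were independent;
2. each cluster had the distribution of one mixture component.

Zhang and Liang (2007) showed by simulation that failure of the first assumption is enough to mislead the method. Gaussian mixtures found about four clusters in strongly correlated $N(0,1)$ data. They traced the effect to a distortion in the shape of the sample, and proposed mixtures of exponential power distributions (EPDs) to absorb it. Their theory allows long memory and states that the selected order is eventually at least the true one. This raises two questions. How many components does BIC actually report? And does a shape parameter reduce that number?

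Existing results on order selection describe two other situations. BIC-type criteria are consistent for independent data (Keribin, 2000; Gassiat and van Handel, 2013), for Markov regimes (Gassiat, 2002), and for mixture regressions with martingale difference errors (Mendes, 2026). When the marginal model is wrong, the selected order follows the best approximation to the true density (Nguyen and Nguyen, 2025), and the posterior number of components can diverge (Cai, Campbell and Broderick, 2021). In our setting the marginal model is correct and the fitted density is consistent. Nevertheless the selected order can settle on a finite wrong value.

The distortion itself is well understood. The empirical distribution of correlated normal variables has a Hermite expansion with random coefficients (Dehling and Taqqu, 1989; Efron, 2007; Schwartzman, 2010), which Sun and Stephens (2018) use as a model for correlated noise. The closest precedent for our work is Beran and Ghosh (1991). They found that estimating the mean and variance removes the first two terms from tests of normality, and this is the source of the threshold $\alpha=1/3$; see also Kulik (2009). To our knowledge, the limit of a selected mixture order under long memory has not been found before.

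Our first aim is to find this limit. The $j$th Hermite coefficient is of order $n^{-j\alpha/2}$, so failing to fit it costs about $n^{1-j\alpha}$ in log-likelihood. This exceeds the BIC penalty when $j<1/\alpha$. We prove that BIC therefore acts as a method of moments with $\lfloor1/\alpha\rfloor$ moments. For a common variance, the components can then be counted by Gaussian quadrature, following Lindsay (1989).

Our second aim is to assess the shape parameters. With a common scale they do not help at all, because a change of shape produces logarithmic terms that no Hermite polynomial contains. The main technical difficulty is that EPDs are not smooth at their centres. Our bound on the likelihood has to allow a gain of order $\log n$, the order of the penalty, for each pair of nearly coincident centres. We show that only surplus components can form such pairs, and that each pair gains less than it costs.

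Sections 2 and 3 describe the models, the data and the estimator. Section 4 states the results, Section 5 gives examples and Section 6 concludes. The proofs are in Appendix I, and the dependence conditions are checked in Appendix II.

## 2 Mixtures and dependent clusters

The univariate EPD has density
$$g(x|\mu,\lambda,\beta)=\frac{\beta}{2\lambda\Gamma(1/\beta)}\exp\{-|x-\mu|^\beta/\lambda^\beta\}.$$
It equals the $N(\mu,\sigma^2)$ density when $\beta=2$ and $\lambda=\sigma\sqrt2$. We consider mixtures $f=\sum_{k=1}^m\pi_kg(\cdot|\mu_k,\lambda_k,\beta_k)$, with $\pi_k\ge0$ and $\sum\pi_k=1$, in four parameterisations. The last two are those of Zhang and Liang.

1. E: all $\beta_k=2$ and a common scale, with $2m$ parameters.
2. V: all $\beta_k=2$ and free scales, with $3m-1$ parameters.
3. PSE: free shapes and a common scale, with $3m$ parameters.
4. PSV: free shapes and free scales, with $4m-1$ parameters.

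The indices $1,\dots,n$ are divided into clusters $I_1,\dots,I_{m_0}$ of sizes $n_c$. We observe
$$X_i=\theta_c+\xi_i,\qquad i\in I_c,$$
where $\theta_1,\dots,\theta_{m_0}$ are fixed and distinct, and $\xi$ is a centred Gaussian vector with unit variances. The covariance of $\xi$ may depend on $n$, and different clusters need not be independent.

## 3 Estimation

Let $\ell(f)=\sum_i\log f(X_i)$. Each $(\mu_k,\lambda_k,\beta_k)$ is restricted to a box
$$[-B,B]\times[\lambda_-,\lambda_+]\times[\beta_-,\beta_+],\qquad \lambda_-,\beta_->0,$$
whose interior contains every $(\theta_c,\sqrt2,2)$. In a given parameterisation, $(\hat m,\hat f)$ is any global maximiser of
$$\ell(f)-\tfrac12(\text{number of parameters})\log n$$
over mixtures with $m\le m_{\max}$ components, where $m_{\max}$ is fixed.

## 4 Theoretical properties

A *run* is a set of consecutive indices. We use the following conditions, with constants that do not depend on $n$.

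**(C1)** $|\operatorname{cov}(\xi_i,\xi_j)|\le C|i-j|^{-\alpha}$ for $i\ne j$.

**(C2)** For some $c_0>0$, each cluster contains a run $I_c^\circ$ of length at least $c_0n$ such that, for all $b\in\mathbb R^n$ and all runs $S\subset I_c^\circ$,
$$\operatorname{var}\Big(\sum_ib_i\xi_i\Big)\ge c_0\Big\{\sum_ib_i^2+n^{-\alpha}\Big(\sum_{i\in S}b_i\Big)^2\Big\}.$$

**(C3)** $0<\alpha<1$, the number $1/\alpha$ is not an integer, and $m_{\max}\ge m^*$, where $d=\lfloor1/\alpha\rfloor$ and
$$m^*=\begin{cases}m_0(d+1)/2,&d\text{ odd},\\ m_0(d+2)/2-1,&d\text{ even}.\end{cases}$$

Condition (C1) bounds the memory from above. Condition (C2) says that the noise is non-degenerate and that every cluster does have memory of exponent $\alpha$. Both hold for fractional Gaussian noise with Hurst index $1-\alpha/2$.

### 4.1 Common scale

**Theorem 1** *Under (C1)–(C3), $P(\hat m=m^*)\to1$ in both the E and the PSE model.*

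**Remark 4.1** A single cluster is split into $\lceil d/2\rceil$ components, which is about $1/(2\alpha)$. With two or more clusters, BIC already fails for $\alpha<1/2$, since the clusters acquire detectably different sample variances. The subtraction of one for even $d$ arises because the common variance can be tuned to just one cluster.

### 4.2 Varying scales

Let $R_{n,c}$ be the least number of components in a normal mixture whose first $d$ moments equal the sample moments of $\{X_i:i\in I_c\}$. Put $R_n=\sum_cR_{n,c}$.

**Theorem 2** *Assume (C1)–(C3) and consider the V model.*

*(a) With probability tending to one, $\hat m=R_n$, and $(d+1)/3\le R_{n,c}\le\lceil d/2\rceil$ for every $c$.*

*(b) Suppose also that $m_0=1$, that $I_1^\circ$ is the whole sample, and that $1/6<\alpha<1/5$. Then $\liminf P(\hat m=2)>0$ and $\liminf P(\hat m=3)>0$.*

In case (b), the choice between two and three clusters is decided by whether Pearson's (1894) five moment equations have an admissible solution.

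**Theorem 3** *Assume (C1)–(C3) and consider the PSV model. If $\alpha>1/3$, then $P(\hat m=m_0)\to1$. If $\alpha<1/3$, then with probability tending to one*
$$\max\{m_0+1,\ (m_0d+1)/4\}\le\hat m<2R_n-m_0\le m_0d .$$

**Remark 4.2** The V and PSV models thus have the same consistency threshold. For a single cluster and $1/5<\alpha<1/3$ with $\alpha\ne1/4$, all four models select two components. Theorem 3 does not give the exact PSV limit in general.

## 5 Examples

*Example 1:* The theorems give the following limiting orders.

| $\alpha$ | E and PSE | V, one cluster | PSV, one cluster |
|---|---|---|---|
| $(1/2,1)$ | $m_0$ | 1 | 1 |
| $(1/3,1/2)$ | $2m_0-1$ | 1 | 1 |
| $(1/4,1/3)$ | $2m_0$ | 2 | 2 |
| $(1/5,1/4)$ | $3m_0-1$ | 2 | 2 |
| $(1/6,1/5)$ | $3m_0$ | 2 or 3 | between 2 and 4 |
| $(1/7,1/6)$ | $4m_0-1$ | 3 | between 2 and 4 |

*Example 2:* The opening experiment of Zhang and Liang has one cluster, made of six independent groups. Group $k$ has correlation $j^{-a_k}/(2-2^{-a_k})$ at lag $j$, with $a_k<1/64$. Fix the $a_k$ and let the groups grow proportionally. By Appendix II, (C1) and (C2) hold with $\alpha=\min a_k$. Under (C3), the selected order is eventually at least 32 for E and PSE, 22 for V, and 17 for PSV. The expansion parameter $n^{-\alpha/2}$ exceeds $0.94$ at their sample size $n=1000$. These limits therefore say nothing about the finite-sample advantage of EPDs that they observed.

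## 6 Conclusion

For univariate Gaussian clusters satisfying (C1)–(C3), BIC selects a Gaussian mixture just large enough to reproduce $\lfloor1/\alpha\rfloor$ moments of each cluster. Free shapes leave the limit unchanged when the scale is common. When the scales are free, they change neither the consistency threshold nor the order of magnitude $1/\alpha$. The exact PSV limit, integer values of $1/\alpha$, and multivariate data remain open.

## Appendix I: Proofs of the main theorems

Write $\varepsilon=n^{-\alpha/2}$, $h=n^{-1/2}\log n$, $r=\lfloor d/2\rfloor$ and $w_c=n_c/n$. By (C3),
$$\varepsilon^{d+1}=o(n^{-1/2}),\qquad h=o(\varepsilon^d).$$
Let $\phi$ be the standard normal density, $H_j$ the monic Hermite polynomials, and $D(f,f')=\|\sqrt f-\sqrt{f'}\|_2$. Unless otherwise specified, a mixture has at most $m_{\max}$ EPD components, with parameters in the box.

### I.1 Conditioning

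Put $\tau^2=c_0/2$ and $\rho^2=1-\tau^2$. By (C2), $\xi=Y+\tau W$, where $W$ is a standard normal vector independent of the Gaussian vector $Y$. Given $Y$, the $X_i$ are independent. Let $q_c$ be the average of their conditional densities over $I_c$, and put $q=\sum w_cq_c$. The inequality of arithmetic and geometric means gives
$$E\Big[\prod_iu(X_i)\,\Big|\,Y\Big]\le\Big(\int uq\Big)^n\qquad(u\ge0).\tag{A.1}$$

Let $P_j(y)=\rho^jH_j(y/\rho)$, so that $E[H_j(\xi_i)|Y]=P_j(Y_i)$. Then
$$q_c(x)=\phi(x-\theta_c)\sum_{j\ge0}T_{cj}\frac{H_j(x-\theta_c)}{j!},\qquad T_{cj}=\frac1{n_c}\sum_{i\in I_c}P_j(Y_i).$$
We have $EP_j(Y_i)P_j(Y_{i'})=j!\operatorname{cov}(Y_i,Y_{i'})^j$. So (C1) gives $ET_{cj}^2\le C\varepsilon^{2j}$ for $j\le d$, and $ET_{cj}^2\le Cj!\rho^{2j}/n$ for $j>d$. The same bounds hold when the sum is restricted to a subset of $I_c$.

Fix $p>2$ with $\rho^2(p-1)<1$. The following quantities are then tight:
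$$Z_n=(\varepsilon^{-j}T_{cj})_{c\le m_0,\,1\le j\le d},\qquad \Omega_n=\sqrt n\sum_c\sum_{j>d}|T_{cj}|\frac{(p-1)^{j/2}}{\sqrt{j!}}.$$
Hypercontractivity gives $\|H_j\|_{L^p(\phi)}\le(p-1)^{j/2}\sqrt{j!}$ (Janson, 1997, Chapter 5). Hence
$$\Big\|\sum_{j>d}T_{cj}H_j/j!\Big\|_{L^p(\phi)}\le\Omega_nn^{-1/2}.\tag{A.2}$$

**Lemma 1** *Every subsequential limit law of $Z_n$ has a Lebesgue density. Suppose further that $m_0=1$ and $I_1^\circ$ is the whole sample. Let $O\subset\mathbb R^d$ be open, invariant under the dilations $z_j\mapsto t^jz_j$ $(t>0)$, and contain the first $d$ moments of some probability measure. Then $\liminf P(Z_n\in O)>0$.*

**Proof of Lemma 1:** Fix $K\ge d$, and choose $K$ disjoint runs $S_{ck}\subset I_c^\circ$ of length $\lfloor|I_c^\circ|/K\rfloor$. Averaging (C2) over these runs shows that
$$Y=Y'+c_1\varepsilon\sum_{c,k}U_{ck}1_{S_{ck}},\qquad c_1^2=c_0/(m_0K),$$
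where the $U_{ck}$ are independent standard normals, independent of $Y'$.

Use the identity $P_j(y+u)=\sum_l\binom jlu^{j-l}P_l(y)$. It shows that $\varepsilon^{-j}T_{cj}$ is a polynomial in $U$ with leading form $(|S_{c1}|/n_c)\sum_k(c_1U_{ck})^j$. Its other coefficients are fixed linear combinations of the quantities $\varepsilon^{-l}n_c^{-1}\sum_{i\in S}P_l(Y_i')$, where $S$ is one of the runs or the rest of $I_c$. These are tight, by the same identity applied to $Y'=Y-c_1\varepsilon\sum U_{ck}1_{S_{ck}}$.

Along a further subsequence, $Z_n$ therefore converges in law to $\Psi(U)$, where $\Psi$ is a random polynomial map independent of $U$. The Jacobian determinant of $\Psi$ in the variables $(U_{ck})_{k\le d}$ has as its leading form a non-zero multiple of a product of Vandermonde determinants. It is thus non-zero almost everywhere, and $\Psi(U)$ has a density.

For the second claim, choose $K\geq d$ and $u\in\mathbb R^K$ with $(K^{-1}\sum_ku_k^j)_{j\le d}\in O$. As $t\to\infty$, $t^{-j}\Psi_j(tu/c_1)\to K^{-1}\sum_ku_k^j$. So $\Psi^{-1}(O)$ is a non-empty open set, and every limit law gives $O$ positive mass. ∎

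### I.2 Moment matching

For $z\in\mathbb R^d$ put $z(s)=1+\sum_{j=1}^dz_js^j/j!$. Say that components $(\pi_k,a_k,v_k)$ *match* $z$ if $\pi_k\ge0$ and
$$\sum_k\pi_k\exp(a_ks+v_ks^2/2)\equiv z(s)\pmod{s^{d+1}}.$$
The $v_k$ may have either sign. Let $R(z)$ be the least number of components that match $z$. Define $M_j$ and $b_j$ by
$$e^{as+vs^2/2}=\sum_jM_j(a,v)\frac{s^j}{j!},\qquad e^{-vs^2/2}z(s)=\sum_jb_j(z,v)\frac{s^j}{j!}.$$
Components with a common value $v$ match $z$ exactly when $\sum\pi_k\delta_{a_k}$ has moments $b_0(z,v),\dots,b_d(z,v)$.

The functions $\phi(x-\theta_c)H_j(x-\theta_c)/j!$, for $c\le m_0$ and $0\le j\le d$, are linearly independent and are separated by polynomials. Choose polynomials $\psi_{cj}$ biorthogonal to them. Where the denominators are positive, put
$$\Phi(f,\epsilon)=\Big(\epsilon^{-j}\int\psi_{cj}f\Big/\int\psi_{c0}f\Big)_{c\le m_0,\,1\le j\le d}.$$

**Lemma 2** *There is a closed null set $\mathcal N\subset\mathbb R^{m_0d}$ such that every $z=(z_c)_{c\le m_0}\notin\mathcal N$ has the following properties.*

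*(a) No $z_c$ has its first $2r-1$ coordinates matched by fewer than $r$ components with a common $v$.*

*(b) If $d$ is odd, no $z_c$ is matched by $r$ components with a common $v$. If $d$ is even, no two of the $z_c$ are matched by $r$ components each, all with the same $v$.*

*(c) $R$ is constant near each $z_c$, and $(d+1)/3\le R(z_c)\le\lceil d/2\rceil$. If $d\ge3$, then $k_3(z_c)=z_{c3}-3z_{c1}z_{c2}+2z_{c1}^3\ne0$.*

*(d) All points near $z$ can be matched, with bounded parameters, by $m^*$ components in total with one common $v$. They can also be matched, with bounded parameters, by $R(z_c)$ components for each $c$.*

*(e) If $4m-1<m_0d$, then $z$ is not a limit of points $\Phi(f,\epsilon)$ with $\epsilon\to0$ and $f$ a mixture of $m$ components.*

**Proof of Lemma 2:** The exceptions to (a), to (b), and to the lower bound in (c) are described by polynomial maps with too few parameters. The respective counts are $2r-2<2r-1$; $2r<d$ or $4r-1<2d$; and $3R-1<d$. These sets and $\{k_3=0\}$ are semialgebraic of lower dimension, so their closures are null.

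Assume (a), and consider the Hankel matrices $\Lambda_c(v)=(b_{i+j}(z_c,v))_{0\le i,j\le r}$. As $v\to-\infty$, the numbers $|v|^{-j/2}b_j$ tend to the standard normal moments, so $\Lambda_c(v)$ becomes positive definite. Whenever it is positive definite, Gaussian quadrature provides $r+1$ atoms with moments $b_0,\dots,b_d$. For odd $d$ this gives a matching with $m^*$ components.

For even $d$ we follow Lindsay (1989). Increase $v$ until some $\Lambda_c(v)$ first becomes singular. This must happen, since $b_2<0$ for large $v$. For such a $c$, a weak limit of the quadrature measures has moments $b_0,\dots,b_{2r-1}$. By (a) it has at least $r$ atoms, so the leading $r\times r$ block of $\Lambda_c(v)$ is positive definite. The $r$-point quadrature measure therefore exists and has these moments. Its Hankel matrix of size $r+1$ is singular, and singularity determines the corner entry. So it also has the moment $b_{2r}$. Hence $m^*$ components suffice. The same construction applied to one $z_c$ gives $R(z_c)\le\lceil d/2\rceil$.

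The function $R$ is semialgebraic, and the matching parameters can be chosen as semialgebraic functions of $z$. Such functions are continuous outside a closed set of lower dimension (van den Dries, 1998, Chapters 3 and 6). This gives (c) and (d).

Finally, the moments of $f$ are analytic in its parameters on a neighbourhood of a compact set. So $\{(\epsilon,\Phi(f,\epsilon)):0<\epsilon\le1\}$ is globally subanalytic, of dimension at most $4m$. Its limit points with $\epsilon=0$ belong to its frontier, which has dimension at most $4m-1$ (van den Dries, 1998, Chapter 4, Theorem 1.8). They form a closed set, which is null if $4m-1<m_0d$. ∎

### I.3 A comparison density

Call a sequence of values of $Y$, along a subsequence of $n$, *regular* if $Z_n\to z\notin\mathcal N$, the $w_c$ converge, $\Omega_n$ is bounded, and $\max|Y_i|\le\log n$. By Lemma 1, $Z_n$ lies in a fixed compact subset of $\mathcal N^c$ with arbitrarily high limiting probability. By sequential compactness, an event therefore has probability tending to one if its conditional probability does so along every regular sequence.

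Fix a regular sequence. Until the proof of the theorems, all probabilities are conditional on it. Put $m^\circ=m^*$ for E and PSE, and $m^\circ=\sum_cR(z_c)\le m^*$ for V and PSV.

Let $J=[-(\log n)^{4/\beta_-},(\log n)^{4/\beta_-}]$. With probability tending to one, $J$ contains all the observations. For large $n$, every mixture has mass at most $n^{-10}$ outside $J$. Call a mixture *close* if $D(f,q)\le h$.

**Lemma 3** *(a) The model contains a normal mixture $\tilde f$ with $m^\circ$ components such that $D(\tilde f,q)=O(n^{-1/2})$ and $\ell(\tilde f)\ge\ell(q)-O_p(1)$.*

*(b) For each fixed $C$, with probability tending to one, every mixture with $\ell(f)\ge\ell(q)-C\log n$ is close.*

**Proof of Lemma 3:** (a) Match $Z_n$ as in Lemma 2(d). Using the components for cluster $c$, put
$$\tilde f_c=\sum_k\pi_kN(\theta_c+\varepsilon a_k,1+\varepsilon^2v_k),\qquad \tilde f=\sum_cw_c\tilde f_c.$$
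The $j$th Hermite coefficient of $\tilde f_c$ is $\varepsilon^j\sum_k\pi_kM_j(a_k,v_k)$. It equals $T_{cj}$ for $j\le d$, and is at most $(C\varepsilon)^j\sqrt{j!}$ in modulus for all $j$.

Write $\phi_c=\phi(\cdot-\theta_c)$. By (A.2), the $L^p(\phi_c)$ norm of $(q_c-\tilde f_c)/\phi_c$ is $O(n^{-1/2}+\varepsilon^{d+1})=O(n^{-1/2})$. The components of $\tilde f_c$ tend to $\phi_c$, so $\phi_c/\tilde f_c$ is bounded in $L^{p/(p-2)}(\phi_c)$ for large $n$. Hölder's inequality and the joint convexity of the chi-squared divergence give $\int(q-\tilde f)^2/\tilde f=O(1/n)$. This bounds $D(\tilde f,q)^2$. By (A.1) with $u=q/\tilde f$, it also bounds $E\exp\{\ell(q)-\ell(\tilde f)\}$.

(b) Mixtures are uniformly Hölder in their parameters, in the supremum norm. So there are $n^{O(1)}$ mixtures $f'$ such that every $f$ is uniformly within $n^{-3}$ of one of them. If $f$ is not close, this $f'$ satisfies $D(f',q)\ge h/2$. For $u=\{(f'+n^{-3})/q\}^{1/2}1_J$ we then have $\int uq\le1-h^2/8+o(1/n)$. By (A.1), $E\prod u(X_i)\le2\exp\{-(\log n)^2/8\}$. Markov's inequality and a union bound finish the proof. ∎

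For a close $f$ and any fixed polynomial or bounded function $\psi$, the Cauchy–Schwarz inequality gives
$$\int\psi(f-q)=O(h).\tag{A.3}$$

### I.4 The components that are needed

**Lemma 4** *(a) If an EPD mixture equals $f_0=\sum_cw_c\phi(\cdot-\theta_c)$, it has the same mixing measure as $f_0$.*

*(b) Let $Q_c$ be polynomials and $p_l\ge0$. Let the finitely many points $(\mu_l,\beta_l)$ be distinct and different from all $(\theta_c,2)$. Suppose that, for all large $x$,*
$$\sum_cQ_c(\partial_\mu,\partial_\beta)g(x|\theta_c,\sqrt2,2)+\sum_lp_l\,g(x|\mu_l,\sqrt2,\beta_l)=0.$$
*Then all $Q_c$ and $p_l$ vanish.*

**Proof of Lemma 4:** (a) A component with $\beta<2$ and positive weight would dominate $f_0$ as $x\to\infty$. The components with $\beta=2$ are then identified one at a time by their rates of decay. No mass remains for any others.

(b) With $y=(x-\theta_c)/\sqrt2$, the $c$th term is $e^{-y^2}$ times a polynomial in $y$, $1/y$ and $\log y$. Terms with $\beta_l<2$ are non-negative and would dominate all others, so they vanish. The terms with shape 2 have distinct centres, and hence different rates of decay. So each of them vanishes identically. The remaining terms are non-negative, so they vanish too.

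Suppose that $Q_c\ne0$ has degree $j$ in $\partial_\beta$, with leading coefficient $Q(\partial_\mu)$. The coefficient of $(\log y)^j$ in the $c$th term is a non-zero multiple of
$$Q(-\partial_x)\big[(u\partial_u)^je^{-u}\big|_{u=y^2}\big].$$
This is a non-zero constant-coefficient operator applied to a non-zero polynomial times a Gaussian. Its Fourier transform is non-zero, which is a contradiction. ∎

Fix $\eta>0$, and put $\zeta(x)=\varepsilon+\min_c|x-\theta_c|$. Order the centres of a mixture as $\mu_1\le\dots\le\mu_m$. Call the gap between $\mu_k$ and $\mu_{k+1}$ *short* if
$$\mu_{k+1}-\mu_k\le n^{-\eta}\zeta(\mu_k).$$
Let $t(f)$ be the number of short gaps.

**Lemma 5** *For large $n$, every close mixture $f$ with $m$ components satisfies:*

*(a) $m-t(f)\ge m^*$ in the E and PSE models;*

*(b) $m\ge\sum_cR(z_c)$ in the V model;*

*(c) $m-t(f)\ge m_0$, $4m-1\ge m_0d$, and $m>m_0$ if $d\ge3$, in the PSV model.*

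**Proof of Lemma 5:** Take a sequence of counterexamples with $m$ fixed and all parameters convergent. We pass to further subsequences freely. The limit is $f_0$, with the limiting weights $w_c$. By Lemma 4(a), every $\theta_c$ is the limit of some centre. The two ends of a short gap have the same limit, so $m-t(f)\ge m_0$. This proves the first claim of (c), and also (a) when $d=1$.

*Part (a) for $d\ge2$.* Write the common scale as $\sqrt2\sigma_n$, where $\sigma_n^2=1+\varepsilon^2v_n$. By Lemma 4(a), $\sigma_n\to1$. We may assume that $v_n\to v\in[-\infty,\infty]$. Put $\kappa=\varepsilon$ if $v$ is finite, and $\kappa=\varepsilon|v_n|^{1/2}$ otherwise.

Let $B_{cj}=\varepsilon^jb_j(Z_{n,c},v_n)=O(\kappa^j)$. For smooth $F(\mu,\beta)$ define
$$L_nF=\sum_k\pi_kF(\mu_k,\beta_k)-\sum_cw_c\sum_{j=0}^d\frac{B_{cj}}{j!}\partial_\mu^jF(\theta_c,2).$$
Let $F_{n,\omega}(\mu,\beta)$ be the characteristic function of $g(\cdot|\mu,\sqrt2\sigma_n,\beta)$ at $\omega$. By (A.2), the characteristic function of $q$ is
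$$\sum_cw_ce^{i\theta_c\omega-\omega^2/2}\sum_{j\le d}T_{cj}\frac{(i\omega)^j}{j!}+O(n^{-1/2}).\tag{A.4}$$
Together with (A.3) and the definition of $b_j$, this gives, for each fixed $\omega$,
$$L_nF_{n,\omega}=O(h+\kappa^{d+1})=o(\kappa^d).$$

We claim that $L_nF=o(\kappa^d)$ for every smooth $F$. The argument is a normalised limit of the kind used by Heinrich and Kahn (2018). Put $N=m+m_0(d+1)$ and $|L_n|=\max_{i,j<N}|L_n(\mu^i\beta^j)|$. The value $L_nF$ depends only on a tensor-product Hermite interpolant of $F$. Its $\mu$-nodes are the $\mu_k$ and the $\theta_c$, each $\theta_c$ repeated $d+1$ times. Its $\beta$-nodes are the $\beta_k$ and copies of 2. Divided differences are continuous in the nodes and bounded by derivatives, so $|L_nF|\le C|L_n|\,\|F\|_{C^{2N}}$.

Suppose that $|L_n|/\kappa^d$ stays away from zero. Then $L_n/|L_n|$ tends to a non-zero finite combination $L$ of derivatives of point masses. Away from the points $(\theta_c,2)$, each $L_n$ is a non-negative measure, and hence so is $L$. Moreover, $L$ annihilates $\lim_nF_{n,\omega}$ for every $\omega$. Fourier inversion now contradicts Lemma 4(b). This proves the claim.

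Apply the claim to $(\mu-\theta_c)^j$ multiplied by a smooth cut-off around $\theta_c$. It shows that the measure
$$\nu_{n,c}=w_c^{-1}\sum_{k:\,\mu_k\to\theta_c}\pi_k\,\delta_{(\mu_k-\theta_c)/\kappa}$$
has moments $\kappa^{-j}B_{cj}+o(1)$ for $j\le d$. If $v$ is finite, these tend to $b_j(z_c,v)$. The case $v=+\infty$ would give a negative second moment. If $v=-\infty$, they tend to the standard normal moments.

Assume that every atom converges in $[-\infty,\infty]$, and let $N_c$ be the number of distinct limits. Since the moments of order $2r$ are bounded, the finite limits carry a probability measure $\nu_c$ with the limiting moments up to order $2r-1$. It has at least $r$ atoms. This follows from Lemma 2(a) if $v$ is finite, and from the non-singularity of normal Hankel matrices otherwise.

Thus $N_c\ge r+1$ unless no atom escapes to infinity and $\nu_c$ has exactly $r$ atoms. In that case $\nu_c$ has all $d$ limiting moments. This is impossible for normal moments. By Lemma 2(b), it is otherwise possible only for even $d$, and for at most one $c$. Therefore $\sum_cN_c\ge m^*$.

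Finally, suppose that the ends of a short gap tend to $\theta_c$. Their rescaled positions $a,a'$ satisfy $|a'-a|\le n^{-\eta}(1+|a|)$, so they have the same limit. Hence at least $\sum_cN_c-1$ of the $m-1$ gaps are not short. This proves (a).

*Part (b).* Group the components of $f-\tilde f$ by their limiting mean and variance $(\mu_l,\sigma_l^2)$. The moment generating function of group $l$ is
$$e^{\mu_ls+\sigma_l^2s^2/2}\sum_jm_{lj}\frac{s^j}{j!},\qquad m_{lj}=\sum_k\varpi_kM_j(a_k,v_k).$$
Here the $\varpi_k$ are signed weights, and $(a_k,v_k)\to0$ are the offsets from the limit.

We use the Hilbert basis theorem, as Belkin and Sinha (2010) did for moments. Give $a_k$ degree one and $v_k$ degree two. The vectors $(M_j(a_k,v_k))_k$, $j\ge0$, generate a graded module over the polynomial ring. It is generated by those with $j\le j_0$, for some $j_0\ge d$. Each later vector is a combination of these, with homogeneous coefficients of positive degree. Thus $m_{lj}=o(\Delta_n)$ for each $j>j_0$, where $\Delta_n=\max_{l,\,j\le j_0}|m_{lj}|$.

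Every moment of $f-\tilde f$ is $O(h)$. If $\Delta_n/h\to\infty$, dividing by $\Delta_n$ yields the power series identity $\sum_lp_l(s)e^{\mu_ls+\sigma_l^2s^2/2}=0$, with polynomials $p_l$ not all zero. This is impossible, so $\Delta_n=O(h)=o(\varepsilon^d)$.

Consequently, the components of $f$ tending to $N(\theta_c,1)$ match $z_c+o(1)$ after their weights are normalised and their offsets rescaled. By Lemma 2(c), there are at least $R(z_c)$ of them.

*Part (c).* By (A.2) and (A.3), $\Phi(f,\varepsilon)\to z$. So Lemma 2(e) gives $4m-1\ge m_0d$.

Now suppose that $d\ge3$ and $m=m_0$. Put $\bar f=\sum_cw_cN(\theta_c+T_{c1},1+T_{c2}-T_{c1}^2)$. By (A.3) and (A.4), the Fourier transform of $f-\bar f$ is
$$\frac{\varepsilon^3}6\sum_cw_ck_3(z_c)(i\omega)^3e^{i\theta_c\omega-\omega^2/2}+o(\varepsilon^3).$$
After relabelling, the parameters of $f$ and $\bar f$ have the same limit. Let $\Delta_n$ be the distance between them. Expand the transform of $f-\bar f$ to first order in the parameters, divide by $\Delta_n+\varepsilon^3$, and pass to the limit. Since $k_3(z_c)\ne0$, we obtain a non-trivial linear relation among $g$, $\partial_\mu g$, $\partial_\lambda g$, $\partial_\beta g$ and $\partial_\mu^3g$ at the points $(\theta_c,\sqrt2,2)$. At these points $\partial_\lambda g$ is a non-zero multiple of $\partial_\mu^2g$. This contradicts Lemma 4(b). ∎

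### I.5 The gain from further components

Put $\beta_0=\min(\beta_-,1)$ and $\gamma=1/(1+2\beta_0)$. Note that $\gamma<1$.

**Lemma 6** *There is a constant $C_1$, depending only on $m_{\max}$, such that the following holds for every sufficiently small $\eta>0$. With probability tending to one, every close mixture satisfies*
$$\ell(f)\le\ell(q)+\{\gamma\,t(f)+C_1\eta\}\log n.$$
*For normal mixtures, the term $\gamma\,t(f)$ can be omitted.*

**Proof of Lemma 6:** Constants $C$ in this proof may depend on $\eta$. Put $J_0=[-B-1,B+1]$ and $\delta=n^{-\gamma}$.

*Step 1: pointwise bounds.* Outside $J_0$, each ratio $f^{(j)}/f$ grows at most polynomially. So each derivative of $\sqrt f$ is bounded there, uniformly over mixtures. Approximating by a Taylor polynomial of high degree on an interval of length $D(f,f')^{2\eta}$ gives
$$|\sqrt f-\sqrt{f'}|\le CD(f,f')^{1-\eta}\quad\text{outside }J_0.\tag{A.5}$$
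For normal mixtures, (A.5) holds on the whole line.

Mixtures are uniformly bounded, uniformly Hölder of exponent $\beta_0$, and uniformly bounded below on $J_0$. If $\sup|f-f'|=M$, it follows that $M^{2+1/\beta_0}\le CD(f,f')^2$. Hence
$$|\sqrt f-\sqrt{f'}|\le CD(f,f')^{1-\gamma}\quad\text{on }J_0.\tag{A.6}$$

Now let $f$ be close, $x\in J_0$ and $\delta\le l\le1$. Suppose that $(x-l,x+l)$ contains at most one centre of $f$, counted with multiplicity. We claim that
$$|f(x)-\tilde f(x)|\le Cn^\eta h/\sqrt l.\tag{A.7}$$
If a centre $\mu_k$ lies within $n^{-\eta}l$ of $x$, take the interval of length $n^{-\eta}l$ that starts at $\mu_k$ and contains $x$. Otherwise take an interval of length $n^{-2\eta}l$ starting at $x$. Parameterise the interval by $y\in[0,1]$.

We have $|\partial_x^jg|\le C_j\min(|x-\mu|,1)^{-j}$. Expand the component at $\mu_k$, if there is one, in powers of $y^{\beta_k}$, and expand all other components in powers of $y$. For a fixed $K$ depending on $\eta$, this shows that $f-\tilde f$ is within $1/n$ of a function
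$$A(y)=\sum_{j<K}c_jy^j+\sum_{j<K}c_j'y^{j\beta_k}.$$

Such functions satisfy $\sup_{[0,1]}|A|\le C\|A\|_{L^2[0,1]}$. Indeed, $A(e^{-s})$ solves a constant-coefficient differential equation of fixed order. One characteristic root is zero, and the others lie in a fixed compact subset of $(-\infty,0)$. By compactness, the initial data at $s=0$ are bounded by $C\|A\|_{L^2[0,1]}$. The derivative of $A(e^{-s})$ then decays exponentially, with uniform constants. Since $\|f-\tilde f\|_2\le Ch$, (A.7) follows.

*Step 2: nets.* Classify the close mixtures by their number $t$ of short gaps, and by the points $x_1,\dots,x_t\in\delta\mathbb Z$ nearest to the left ends of those gaps. There are at most $Cn^{\gamma t}$ classes for each $t$.

For $x\in J_0$, let $l(x)$ be the smaller of $n^{-\eta}\zeta(x)/4$ and the distance from $x$ to the left ends of the short gaps. Two consecutive centres in $(x-l(x),x+l(x))$ would form a short gap, contrary to the definition of $l(x)$. So this interval contains at most one centre. Use (A.7) when $l(x)\ge\delta$. Otherwise use (A.6) and $h^{1-\gamma}\le h/\sqrt\delta$. In both cases,
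$$\Big(\sqrt{f(x)}-\sqrt{\tilde f(x)}\Big)^2\le Cn^{2\eta}h^2\Big\{\frac{n^\eta}{\zeta(x)}+\sum_{i=1}^t\frac1{\delta+|x-x_i|}\Big\}.$$
With (A.5), this gives an envelope for $\sqrt f-\sqrt{\tilde f}$ over each class. Its $L^2(J)$ norm is at most $n^{-1/2+2\eta}$ for large $n$. For normal mixtures, (A.5) alone gives such an envelope, and a single class suffices.

Treat the normalising constants of the components as free parameters. Mixtures then form a family definable in the real exponential field, which is o-minimal (Wilkie, 1996). Hence the functions $\sqrt f-\sqrt{\tilde f}$ form a VC-subgraph class, with index bounded in terms of $m_{\max}$ (van den Dries, 1998, Chapter 5). Such a class, with envelope $F$, is covered by $Cu^{-A_0}$ balls of $L^2$ radius $u\|F\|_2$ for $0<u<1$, where $A_0$ depends only on the index (van der Vaart and Wellner, 1996, Theorem 2.6.7).

Each class therefore contains a net of at most $Cn^{5A_0\eta}$ mixtures, such that every $f$ in the class has a net point $f'$ with
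$$D(f,f')\le Cn^{-1/2-3\eta}.\tag{A.8}$$

Put $f_+=(f+n^{-1-\eta})1_J$. By (A.1), $E\exp\{\ell(f_+')-\ell(q)\}\le2$ for large $n$. Take $C_1=5A_0+2$. A union bound shows that, with probability tending to one, all net points satisfy
$$\ell(f_+')\le\ell(q)+\{\gamma t+(C_1-1)\eta\}\log n,\tag{A.9}$$
where $t$ refers to the class of $f'$.

*Step 3: passing from the net to all mixtures.* For a pair as in (A.8), put $u=\log(f_+/f_+')$ on $J$ and $u=0$ elsewhere. Outside $J_0$ use (A.5) and $f_+'\ge n^{-1-\eta}$ on $J$. On $J_0$ use (A.6). For small $\eta$, these give $\|u\|_\infty\le Cn^{-\eta}$. It follows that
$$\|u\sqrt{f_+'}\|_2\le Cn^{-1/2-3\eta},\qquad \|\sqrt q-\sqrt{f_+'}\|_2\le2h,\qquad \|u\sqrt q\|_2\le Chn^{-\eta}.$$
Also $\int uf_+'\le\int(f_+-f_+')\le n^{-10}$. By the Cauchy–Schwarz inequality, $\int u(q-f_+')\le Ch^2n^{-\eta}$. Thus $n\int uq\le o(1)$, uniformly in the pair.

Write $G(u)=\sum_iu(X_i)-n\int uq$. Apply Bernstein's inequality to all intervals whose ends are quantiles of $q$ of orders $k/n$, and approximate other intervals from inside and outside. With probability tending to one, every interval $S$ satisfies
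$$|G(1_S)|\le C\Big\{\Big(n\log n\int_Sq\Big)^{1/2}+\log n\Big\}.$$
By o-minimality, each set $\{\pm u>y\}$ is a union of a bounded number of intervals. Its $q$-measure is at most $\min(1,Ch^2n^{-2\eta}/y^2)$. Integrating over $0<y<\|u\|_\infty$ gives
$$|G(u)|\le C\{\sqrt n\,hn^{-\eta}(\log n)^{3/2}+n^{-\eta}\log n\}=o(1).$$
Therefore $\ell(f)\le\ell(f_+)\le\ell(f_+')+o(1)$, uniformly in $f$. The lemma follows from (A.9). ∎

### I.6 Completion of the proofs

**Proof of Theorems 1 and 3:** Let $k_0=2,3,3,4$ be the number of parameters added by one component in E, V, PSE and PSV respectively. The definition of BIC and Lemma 3(a) give
$$\ell(\hat f)\ge\ell(q)+\tfrac12k_0(\hat m-m^\circ)\log n-O_p(1).$$
By Lemma 3(b), $\hat f$ is close with probability tending to one. Lemma 6 then gives
$$\tfrac12k_0(\hat m-m^\circ)\le\gamma\,t(\hat f)+(C_1+1)\eta.$$
Only finitely many values of $\hat m$, $m^\circ$ and $t(\hat f)$ are possible. So for a sufficiently small fixed $\eta$,
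$$\tfrac12k_0(\hat m-m^\circ)\le\gamma\,t(\hat f).\tag{A.10}$$

For E and PSE, Lemma 5(a) gives $0\le t(\hat f)\le\hat m-m^*$. Since $\gamma<1\le k_0/2$, (A.10) forces $\hat m=m^*$. This proves Theorem 1.

We next identify $m^\circ$ for V and PSV. Put $\hat Z_{cj}=\varepsilon^{-j}n_c^{-1}\sum_{i\in I_c}H_j(\xi_i)$. The unconditional mean square of each coordinate of $\hat Z-Z_n$ is $O(\varepsilon^{-2d}/n)=o(1)$. A mixture $\sum\pi_kN(\theta_c+\varepsilon a_k,1+\varepsilon^2v_k)$ has the sample moments of cluster $c$ up to order $d$ exactly when its rescaled components match $\hat Z_c$. Bounded $v_k$ give positive variances for large $n$. By Lemmas 1 and 2(c,d), with probability tending to one,
$$R_{n,c}=R(\hat Z_c)=R(Z_{n,c})\quad\text{for all }c.\tag{A.11}$$
Along a regular sequence, $\sum_cR(Z_{n,c})$ is eventually $m^\circ$. We may therefore replace $m^\circ$ by $R_n$ in the conclusions.

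For PSV, (A.10) and Lemma 5(c) give
$$2(\hat m-m^\circ)\le\gamma(\hat m-m_0),\qquad \hat m\ge m_0.$$
If $d\le2$, then $m^\circ=m_0$, so $\hat m=m_0$. If $d\ge3$, Lemma 5(c) gives the lower bounds in Theorem 3. Since $\hat m>m_0$ and $\gamma<1$, the display gives $\hat m<2m^\circ-m_0$. Finally, $2m^\circ-m_0\le m_0(2\lceil d/2\rceil-1)\le m_0d$. ∎

**Proof of Theorem 2:** (a) For normal mixtures, (A.10) holds with right side zero. So $\hat m\le m^\circ$, and Lemma 5(b) gives equality. Now use (A.11) and Lemma 2(c).

(b) Here $d=5$, and $R(Z_n)\in\{2,3\}$ with probability tending to one. The interiors of $\{R\le2\}$ and $\{R\ge3\}$ are invariant under dilations. By Lemma 1, it suffices to find the moment vector of a probability measure in each of them.

Consider a two-point law with atoms $a_1\ne a_2$. The derivatives of the matching map there, with unnormalised weights, span the functions $s^ie^{a_ks}$ for $i\le2$ and $k=1,2$, modulo $s^6$. These six functions have a non-zero Wronskian. So the moment vector of this law is interior to $\{R\le2\}$.

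Next take the vector with cumulants $(0,k_2,1,0,0)$, where $k_2$ is large. Its Hankel matrix is positive definite, so it is a moment vector. Suppose that a nearby vector is matched by two components. Adding a constant to both $v_k$ changes only the second cumulant, so we may assume that they are positive.

The product $x\le0$ of the two centred means must then be a root of Pearson's polynomial (Pearson, 1894; Améndola, Faugère and Sturmfels, 2016). This polynomial has degree nine and leading coefficient 8. Its other coefficients are polynomials in the third, fourth and fifth cumulants. At the values $(1,0,0)$ it equals
$$8x^9+12x^6+96x^3-8=4x^3(2x^6+3x^3+24)-8,$$
which is at most $-8$ for $x\le0$. The absence of non-positive roots persists under small changes of the cumulants. So this moment vector is interior to $\{R\ge3\}$. ∎

## Appendix II: Checking the dependence conditions

Let the sample consist of finitely many independent stationary runs, with spectral densities bounded away from zero. Suppose that each cluster contains one such run, of length proportional to $n$, whose spectral density is at least $c|\omega|^{\alpha-1}$ on $[-\pi,\pi]$. Then $\operatorname{var}(\sum b_i\xi_i)\ge c\sum b_i^2$.

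Let $\hat b$ be the Fourier transform of $b$ restricted to that run, and let $S$ be a run inside it. Parseval's identity and the Cauchy–Schwarz inequality give
$$\Big(\sum_{i\in S}b_i\Big)^2\le C\int_{-\pi}^{\pi}|\hat b|^2|\omega|^{\alpha-1}d\omega\int_{-\pi}^{\pi}\min(n^2,\omega^{-2})|\omega|^{1-\alpha}d\omega\le Cn^\alpha\operatorname{var}\Big(\sum_ib_i\xi_i\Big).$$
So (C2) holds. Fractional Gaussian noise with Hurst index $1-\alpha/2$ satisfies this spectral bound and (C1).

For the correlations of Example 2, put $A(0)=1$ and $A(j)=j^{-a}/(2-2^{-a})$. The second differences $D_j=A(j-1)-2A(j)+A(j+1)$ satisfy $D_1=0$ and $D_j\ge cj^{-a-2}$ for $j\ge2$. The spectral density is
$$\frac1{2\pi}\sum_{j\ge2}D_j\frac{\sin^2(j\omega/2)}{\sin^2(\omega/2)}.$$
Near $\omega=0$, the terms with $j\le\pi/|\omega|$ contribute at least $c|\omega|^{a-1}$. Elsewhere, the terms $j=2$ and $j=3$ have no common zero. Hence (C1) and (C2) hold whenever every cluster contains a group attaining the smallest exponent $\alpha$.
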